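# How Far Can the Train Radius Exceed the Test Radius? Gaussian Halfspaces under Wasserstein Perturbations of Finite Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Balakrishnan and Vijayaraghavan (2022) learn origin-centered halfspaces over Gaussian inputs to within a constant factor of the optimal robust loss, when training and test data are both perturbed in $W_\infty$. They require the train radius $\delta_1$ to be $O(\delta_2)$, where $\delta_2$ is the test radius. We determine how far this guarantee extends when both perturbations are measured in $W_p$ over $\ell_q$, for any fixed $p<\infty$. Let $\delta_2\le\delta_1\le1$ and $\rho=\delta_1/\delta_2$, and let the dimension $n$ be large.

For every $q\ne2$, the best approximation ratio is $\Theta(\rho^{p/(p+1)})$. For $q=2$, a constant ratio is statistically possible exactly when $\delta_1=O(\delta_2^{p/(p+1)})$. However, statistical query algorithms of complexity $n^k$ have ratio $\Omega(\sqrt{\log\rho}/k)$. For $\delta_1\le\delta_2^{p/(p+1)}$, we attain ratio $O(1+\sqrt{\log\rho}/k)$ in time $n^{O(k)}$, up to factors independent of $n$.

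The same construction shows that label noise and a Euclidean $W_p$ perturbation, each of which can be handled optimally up to constants in polynomial time, together create a gap between statistical query algorithms and unrestricted ones.

## 1. Introduction

A learner may be trained on one corrupted version of a distribution and evaluated on another. Awasthi et al. (2022) model this with two radii. The training distribution lies within $\delta_1$ of an unknown clean distribution $P^*$. The learner is charged its worst loss within $\delta_2$ of $P^*$, and it competes with the best hypothesis for that objective.

Their definition allows any metric on distributions. So does their Claim 3, which bounds the loss of Robust-ERM by the optimal robust loss at radius $2\delta_1+\delta_2$. Their classification result (Theorem 4 there) is more specific. It gives a constant ratio in polynomial time for halfspaces with Gaussian marginals, when the metric is $W_\infty$ and $\delta_1\le c\delta_2$.

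In $W_\infty$, every example has the same perturbation budget. In $W_p$ with $p<\infty$, the budget holds only on average, so the adversary can concentrate it near the decision boundary.

**Question:** *Does the constant-factor guarantee survive under an average budget, and is the condition $\delta_1=O(\delta_2)$ then necessary?*

**Our Contributions.** Fix $p<\infty$ and $0<\delta_2\le\delta_1\le1$, and put $\rho=\delta_1/\delta_2$ and $\zeta=\delta_2^{p/(p+1)}$. We prove the following bounds. The lower bounds hold in sufficiently high dimension, even for learners that output arbitrary classifiers.

| Norm | Learner | Ratio |
|---|---|---|
| $\ell_q$, $q\ne2$ | unrestricted | $\Theta(\rho^{p/(p+1)})$ |
| $\ell_2$ | unrestricted | $\Theta(1+\delta_1/\zeta)$ |
| $\ell_2$ | $2^{n^{1/3}}$ statistical queries of tolerance $n^{-k}$ | $\Omega(\sqrt{\ln\rho}/k)$ |
| $\ell_2$ | time $\mathrm{poly}(n,1/\varepsilon)$ | $O(\delta_1/\zeta+\sqrt{\ln(e\rho)})$ |
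| $\ell_2$, with $\delta_1\le\zeta$ | time $e^{\mathrm{poly}(\rho)}n^{O(k)}\mathrm{poly}(1/\varepsilon)$ | $O(1+\sqrt{\ln\rho}/k)$ |

**Statistical limits.** Section 3 shows that for $q\neq2$, the ratio implied by Claim 3 of Awasthi et al. is optimal up to constants. The Euclidean norm is the only exception among the $\ell_q$ norms. There the train radius can be polynomially larger than the test radius. For example, in $W_1$ the ratio remains constant up to $\delta_1=\sqrt{\delta_2}$.

**Computational limits.** Our main result, in Section 4, is that efficient statistical query (SQ) algorithms cannot keep a constant ratio in this larger range. For them, $\delta_1=O(\delta_2)$ is again necessary. The train-time adversary is very simple: it rounds the first coordinate to zero whenever that coordinate is small. It uses neither the label nor the target.

This also limits the original theorem directly. Keep its $W_\infty$ test metric and its condition $\delta_1\le c\delta_2$, and change only the train metric to $W_p$. For $q=2$, a constant ratio remains statistically possible, but no SQ algorithm of polynomial complexity achieves it (Corollary 8).

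**Matching algorithms.** Section 5 reduces the Euclidean problem to robust mean estimation with contamination rate at least $1/\mathrm{poly}(\rho)$. This explains the factor $\sqrt{\ln\rho}$. For $\delta_1\le\zeta$ and large $\rho$, the exponent of $n$ needed for a constant ratio is of order $\sqrt{\ln\rho}$ in both the SQ lower bound and the algorithm.

**Comparison to related work.** Without Wasserstein perturbations, Gaussian halfspaces can be learned in polynomial time to error $O(\eta)$ under adversarial label noise of rate $\eta$ (Awasthi et al., 2017). This remains true if an $\eta$ fraction of the examples is replaced arbitrarily (Diakonikolas et al., 2018). Both results localize to a thin band around the boundary. SQ lower bounds for agnostic learning (Diakonikolas et al., 2021) concern the stronger goal of error $\eta+\varepsilon$. Ours rules out every constant factor.

Nietert et al. (2024) and Pittas and Pensia (2024) study estimation under a combination of outliers and Wasserstein perturbations. Pittas and Pensia ask whether such perturbations create new information-computation gaps, and show that they do not for the mean estimation problems they consider. Corollary 8 shows that they do for halfspaces, in the SQ model.

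The closest work in technique is Diakonikolas et al. (2017). For estimating a Gaussian mean to error $O(\gamma)$ under contamination $\gamma$, they prove an SQ lower bound of $n^{\Omega(\log^{1/4}(1/\gamma))}$ and an upper bound of $O_\gamma(n^{O(\sqrt{\log(1/\gamma)})})$. We use their hidden-direction method, and Lemma 12 adapts the ideas of their algorithm. Obtaining moment-matching functions by duality follows Diakonikolas et al. (2021). Localization by rejection sampling is from Diakonikolas et al. (2018). Our contributions are the perturbation that defeats localization, a moment-matching bound with the right dependence on the degree, and the scale down to which localization survives.

## 2. Preliminaries and Definitions

Throughout, $p\in[1,\infty)$ is fixed and $\bar p=p/(p+1)$. Constants, including those in $O(\cdot)$ and $\lesssim$, depend only on $p$. We take $n\ge2$ and $q\in[1,\infty]$, with dual exponent $q^*$. An unmarked vector norm is Euclidean. Norms of functions are taken under the standard Gaussian measure, whose one-dimensional distribution function is $\Phi$.

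For a unit vector $w$, let $h_w(x)=\mathrm{sgn}(w\cdot x)$. Two such halfspaces at angle $\theta$ disagree on Gaussian mass $\theta/\pi$. Write $\mathrm{err}_P(h)=\mathbb P_{(x,y)\sim P}[h(x)\ne y]$.

For a polynomial $R$ of degree at most $D$, Gaussian hypercontractivity and Hölder's inequality give (O'Donnell, 2014)
$$\|R\|_4\le3^{D/2}\|R\|_2,\qquad \|R\|_2\le3^D\|R\|_1.\tag{1}$$

**Definition 1 (Perturbation).** A distribution $\widetilde P$ on $\mathbb R^n\times\{\pm1\}$ is a *$\delta$-perturbation* of $P$ if there is a random triple $(x,\widetilde x,y)$ with $(x,y)\sim P$, $(\widetilde x,y)\sim\widetilde P$ and $\mathbb E\|\widetilde x-x\|_q^p\le\delta^p$.

### 2.1. Definition of Robustness

The clean distribution $P^*$ has marginal $N(0,I_n)$ and arbitrary labels. The *robust loss* $\mathrm{RL}(h)$ is the supremum of $\mathrm{err}_P(h)$ over all $\delta_2$-perturbations $P$ of $P^*$. Let $\mathrm{OPT}=\inf_{\|w\|=1}\mathrm{RL}(h_w)$.

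**Definition 2 (after Awasthi et al., 2022).** An algorithm has *ratio* $A\ge1$ if the following holds for every $\varepsilon\in(0,1]$, every $P^*$, and every $\delta_1$-perturbation $\widetilde P$ of $P^*$. Given $\varepsilon,\delta_1,\delta_2$ and access to $\widetilde P$, it outputs with probability at least $2/3$ a classifier $h$ with $\mathrm{RL}(h)\le A\cdot\mathrm{OPT}+\varepsilon$.

Access normally means independent samples. An *SQ algorithm* (Kearns, 1998) instead submits functions $g:\mathbb R^n\times\{\pm1\}\to[-1,1]$ and receives $\mathbb E_{\widetilde P}\,g$ up to an adversarial error of at most $\tau$, the *tolerance*.

We always assume $0<\delta_2\le\delta_1\le1$, and write
$$\rho=\delta_1/\delta_2,\qquad\zeta=\delta_2^{\bar p},\qquad\eta=\min_{\|w\|=1}\mathrm{err}_{P^*}(h_w).$$
Let $w^*$ attain $\eta$.

### 2.2. The robust loss of a halfspace

The next lemma is the finite-$p$ counterpart of Lemmas 5 and 7 of Awasthi et al. (2022).

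**Lemma 3.** *Let $\|w\|=1$ and $b=(\delta\|w\|_{q^*})^{\bar p}$. Every $\delta$-perturbation $P$ of $P^*$ satisfies $|\mathrm{err}_P(h_w)-\mathrm{err}_{P^*}(h_w)|\le2b$. Some $\delta$-perturbation $P$ satisfies $\mathrm{err}_P(h_w)\ge\min(b,1)/2$.*

**Proof.** Put $\kappa=\|w\|_{q^*}$. The prediction changes only if $|w\cdot x|\le b$ or $|w\cdot(\widetilde x-x)|>b$. The first event has probability at most $b$. By Markov's inequality, the second has probability at most $(\delta\kappa/b)^p=b$.

Next let $b'=\min(b,1)$, and choose $u$ with $\|u\|_q=1$ and $w\cdot u=\kappa$. Move each example with $|w\cdot x|<b'$ by $-yb'u/\kappa$. These examples have mass in $[b'/2,b']$, and all become misclassified. The $p$-th power of the cost is at most $b'(b'/\kappa)^p\le\delta^p$. ∎

For $q=2$ this gives
$$\max\{\mathrm{err}_{P^*}(h_w),\zeta/2\}\le\mathrm{RL}(h_w)\le\mathrm{err}_{P^*}(h_w)+2\zeta,\tag{2}$$
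and therefore
$$\mathrm{OPT}\ge\max\{\eta,\zeta/2\},\qquad\mathrm{RL}(h_w)\le\eta+2\zeta+\|w-w^*\|.\tag{3}$$

## 3. Statistically optimal train-and-test-robust classification

We first place no limit on computation.

**Theorem 4.** *The optimal ratio is*

1. *$\Theta(1+\delta_1/\zeta)$ if $q=2$;*
2. *$\Theta(\rho^{\bar p})$ if $q\ne2$ and $n\ge n_0(p,q,\delta_1)$.*

*The upper bounds use $O(n/\varepsilon^2)$ samples. The lower bounds hold even if $\widetilde P$ is known exactly.*

The Euclidean upper bound uses minimum-distance selection in the style of Yatracos (1985). The test functions are bounded, which controls label noise, and Lipschitz, which controls the perturbation.

**Lemma 5 (Selection).** *Let $q=2$. Given a finite list $\mathcal L$ of unit vectors and $m$ samples from $\widetilde P$, one can find $\widehat w\in\mathcal L$ in time $\mathrm{poly}(|\mathcal L|,n,m)$ such that, with probability at least $0.99$,*
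$$\|\widehat w-w^*\|\lesssim\min_{w\in\mathcal L}\|w-w^*\|+\eta+\delta_1+\sqrt{n/m}.$$

**Proof.** Let $\Lambda(t)=\frac2\pi\arcsin(t/\sqrt2)$. On $[-1,1]$ we have $0.4\le\Lambda'\le1$. For unit $u,w$ and an independent $g\sim N(0,1)$,
$$\mathbb E[h_w(x)(2\Phi(u\cdot x)-1)]=\mathbb E[h_w(x)\,\mathrm{sgn}(u\cdot x+g)]=\Lambda(u\cdot w).$$
Define
$$J(u)=\frac1m\sum_iy_i\big(2\Phi(u\cdot\widetilde x_i)-1\big),\qquad E=\sup_{\|u\|=1}|J(u)-\Lambda(u\cdot w^*)|.$$
Replacing each $\widetilde x_i$ by $x_i$, and then each $y_i$ by $h_{w^*}(x_i)$, changes $J$ by at most $\delta_1+2\eta$ in expected supremum norm. Symmetrization and contraction bound the remaining expected uniform deviation by $O(\sqrt{n/m})$. Hence $E\lesssim\eta+\delta_1+\sqrt{n/m}$ with probability at least $0.99$.

Give $w\in\mathcal L$ the score $\max_u|J(u)-\Lambda(u\cdot w)|$, where $u$ ranges over normalized differences of elements of $\mathcal L$. Output a minimizer $\widehat w$. The element $w'$ nearest to $w^*$ has score at most $E+\|w'-w^*\|$. Taking $u$ parallel to $\widehat w-w'$ gives $0.4\|\widehat w-w'\|\le2(E+\|w'-w^*\|)$. ∎

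**Proof of Theorem 4.** *Upper bounds.* For $q=2$, apply Lemma 5 to a $c\varepsilon$-net of the sphere and use (3).

For general $q$, put $b_j(w)=(\delta_j\|w\|_{q^*})^{\bar p}$, so that $b_1=\rho^{\bar p}b_2$. Let $\widehat w$ minimize the empirical error plus $4b_1(w)$, to within $\varepsilon/3$. By Lemma 3 and VC uniform convergence, every unit $w$ satisfies
$$\begin{aligned}\mathrm{RL}(h_{\widehat w})&\le\mathrm{err}_{\widetilde P}(h_{\widehat w})+4b_1(\widehat w)\\&\le\mathrm{err}_{\widetilde P}(h_w)+4b_1(w)+\varepsilon\\&\le\mathrm{err}_{P^*}(h_w)+6\rho^{\bar p}b_2(w)+\varepsilon.\end{aligned}$$
If $b_2(w)\le1$, Lemma 3 now gives $\mathrm{RL}(h_{\widehat w})\le13\rho^{\bar p}\,\mathrm{RL}(h_w)+\varepsilon$. Otherwise $\mathrm{RL}(h_w)\ge1/2$, and this bound is trivial.

*Lower bounds.* Take orthonormal vectors $a,u$ and $0<\theta\le\pi/4$. Put $w_\pm=a\cos\theta\pm u\sin\theta$, and let $P_\pm$ label Gaussian inputs by $h_{w_\pm}$. Every classifier has error at least $\theta/\pi$ on one of $P_\pm$. If $P_+$ is a $\delta_1$-perturbation of $P_-$, then $P_+$ is a valid training distribution for both. Lemma 3, with $\varepsilon\to0$, then gives
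$$A\ge\frac{\theta}{2\pi\zeta\max_\pm\|w_\pm\|_{q^*}^{\bar p}}.\tag{4}$$

For $q=2$, rotating the $(a,u)$-plane by $2\theta$ carries $P_-$ to $P_+$ at cost $O(\theta)$. Taking $\theta=c\delta_1$ gives $A\gtrsim\delta_1/\zeta$.

For $q\ne2$ we use a different transport. Write $s=a\cdot x$ and $t=u\cdot x$. On the disagreement region $\{|s|<|t|\tan\theta\}$, reflect $x$ to $x-2tu$. Leave all other points fixed. This map preserves Gaussian measure and carries $P_-$ to $P_+$. Its cost is at most
$$\|u\|_q\big(2^p\tan\theta\;\mathbb E|t|^{p+1}\big)^{1/p}\lesssim\theta^{1/p}\|u\|_q.$$
Let $f_N=N^{-1/2}(e_2+\dots+e_{N+1})$. For any $r>2$, we can choose $N$ so that $\|f_N\|_r=N^{1/r-1/2}\in[\theta/2,\theta]$. We assume $n\ge N+1$.

- If $q>2$, take $\theta=c\delta_1^{\bar p}$, $a=e_1$ and $u=f_N$, with $r=q$. The cost is $O(\theta^{1+1/p})\le\delta_1$. Since $\|u\|_{q^*}=1/\|u\|_q\le2/\theta$, we have $\|w_\pm\|_{q^*}\le3$. So (4) gives $A\gtrsim\theta/\zeta\gtrsim\rho^{\bar p}$.
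- If $q<2$, take $\theta=c\delta_1^p$, $a=f_N$ and $u=e_1$, with $r=q^*$. The cost is $O(\theta^{1/p})\le\delta_1$, and $\|w_\pm\|_{q^*}\le2\theta$. So (4) gives $A\gtrsim\theta^{1/(p+1)}/\zeta\gtrsim\rho^{\bar p}$. ∎

## 4. Computational limits of train-and-test-robust classification

From now on $q=2$. Theorem 4 gives a constant ratio whenever $\delta_1\le\zeta$, however large $\rho$ is. Our main theorem shows that efficient SQ algorithms cannot do this.

**Theorem 6.** *There is an absolute constant $c>0$ such that the following holds for every integer $k\ge1$ and every $n\ge n_0(k)$. Suppose an SQ algorithm has ratio $A$ and, when run with $\varepsilon=\zeta$, makes at most $2^{n^{1/3}}$ queries of tolerance at least $n^{-k}$. Then*
$$A\ge c\,\frac{\sqrt{\ln\rho}}k.$$

For fixed radii and large $n$, this covers every algorithm whose query count and inverse tolerance are at most $C(\delta_1,\delta_2,\varepsilon)\,n^{k-1}$.

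In the hard instance, the target is a slight tilt of $\mathrm{sgn}(x_1)$ in a hidden direction. Almost all evidence of the tilt lies in a thin band around $x_1=0$. The adversary flattens this band onto the hyperplane. What remains is a small bias in the labels, nearly linear in the hidden coordinate. The next lemma hides such a bias from low-degree polynomials, using label noise much smaller than the bias itself. It is proved in Appendix A.

**Lemma 7 (Hiding a linear bias).** *Let $1\le D\le T$ with $D$ an integer, and let $0<\beta\le e^{-10T^2}$. There is a measurable $F:\mathbb R\to[-1,1]$ such that, for $t\sim N(0,1)$,*
$$\mathbb E[F(t)R(t)]=0\ \text{ for all polynomials $R$ of degree at most $D$},\qquad\mathbb E|F(t)-\beta t|\le\frac{2\beta D}T.$$

**Proof of Theorem 6.** Put $T=\sqrt{(\ln\rho)/22}$ and $D=8k$. If $D>T$, the claim follows from $A\ge1$. So assume $D\le T$, and set
$$b=\delta_1^{\bar p},\qquad\pi_b=2\Phi(b)-1\in[b/2,b],\qquad\theta=\frac{\zeta T}D,\qquad\beta=\sqrt{\frac2\pi}\,\frac\theta{\pi_b}.$$
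We have $\zeta/b=\rho^{-\bar p}\le e^{-11T^2}$. Hence both $\theta$ and $\beta$ are at most $Te^{-11T^2}\le e^{-10T^2}$. Take $F$ from Lemma 7, and define $f:\mathbb R\to[-b,b]$ by
$$2\Phi(f(t))-1=\pi_bF(t).$$

*The clean distributions.* Write $x=(s,z)\in\mathbb R\times\mathbb R^d$, where $d=n-1$. For a unit vector $v\in\mathbb R^d$, let $P_v^*$ have Gaussian inputs and labels $y=\mathrm{sgn}(s+f(v\cdot z))$. Compare these labels with the halfspace $g_v(x)=\mathrm{sgn}(s+\theta\,v\cdot z)$. Since $|\Phi(r)-\frac12-r/\sqrt{2\pi}|\le|r|^3/(6\sqrt{2\pi})$,
$$\begin{aligned}\mathrm{err}_{P_v^*}(g_v)&=\mathbb E|\Phi(f(t))-\Phi(\theta t)|\\&\le\frac{\pi_b}2\,\mathbb E|F(t)-\beta t|+0.11\,\theta^3\\&\le\sqrt{2/\pi}\,\zeta+0.11\,\theta^3\le\zeta.\end{aligned}\tag{5}$$
The last step uses $\theta^2\le D/T$. By (2), $\mathrm{OPT}\le3\zeta$. A successful output $h$ therefore has error at most $3A\zeta+\zeta$ on $P_v^*$, and so
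$$\mathbb P[h(x)\ne g_v(x)]\le5A\zeta.\tag{6}$$

*The perturbation.* Obtain $\widetilde P_v$ by replacing $s$ with $0$ whenever $|s|\le b$. The $p$-th power of the cost is at most $\pi_bb^p\le b^{p+1}=\delta_1^p$.

Outside the band the label is $\mathrm{sgn}(s)$, which does not depend on $v$. Conditional on lying in the band, $z$ is standard Gaussian and
$$\mathbb E[y\mid z]=\frac{2\Phi(f(v\cdot z))-1}{\pi_b}=F(v\cdot z)=:F_v(z).$$
Let $\widetilde P_0$ be the corresponding distribution with $F$ replaced by $0$. For a query $g$, put $G(z)=\frac12\big(g((0,z),1)-g((0,z),-1)\big)$. Then $|G|\le1$ and
$$\mathbb E_{\widetilde P_v}g-\mathbb E_{\widetilde P_0}g=\pi_b\,\mathbb E[GF_v].\tag{7}$$

*Each query exposes few directions.* By Hoeffding's inequality for random sign vectors, there is a set $V$ of $\lfloor e^{\sqrt d/4}\rfloor$ unit vectors with $|u\cdot v|\le d^{-1/4}$ for distinct $u,v\in V$. Let $\tau=n^{-k}$. Expanding $F$ in orthonormal Hermite polynomials gives, for such $u,v$ and $n\ge n_0(k)$,
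$$|\mathbb E[F_uF_v]|=\Big|\sum_{j>D}\widehat F_j^{\,2}(u\cdot v)^j\Big|\le d^{-(D+1)/4}\le\tau^2/2.$$
Say that $g$ *exposes* $v$ if (7) exceeds $\tau$ in absolute value, and let $S\subseteq V$ be the exposed set. With suitable signs,
$$|S|^2\tau^2\le\Big(\mathbb E\Big[G\sum_{v\in S}\pm F_v\Big]\Big)^2\le|S|+|S|^2\tau^2/2.$$
Thus $|S|\le2/\tau^2$.

*Conclusion.* Suppose $A<T/(45D)$. For distinct $u,v\in V$ we have $\|u-v\|\ge1$, so the unit normals of $g_u$ and $g_v$ are at distance at least $\theta/\sqrt2$. These halfspaces therefore disagree on mass at least $\theta/(\sqrt2\pi)>10A\zeta$. Hence any one $h$ satisfies (6) for at most one $v\in V$.

Let the oracle answer with the expectation under $\widetilde P_0$ whenever that answer is valid. Fix the algorithm's coins, and consider the run in which it receives only these answers. This is the actual run on $\widetilde P_v$ for every $v$ that none of its queries exposes. So the algorithm succeeds for at most
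$$1+2^{n^{1/3}}\cdot2n^{2k}<|V|/2$$
directions. Averaging over the coins gives a $v$ with success probability below $1/2$, a contradiction. Therefore $A\ge T/(360k)$. ∎

**Corollary 8.** *Consider SQ algorithms with the resources of Theorem 6, with $q=2$ and $n\ge n_0(k)$.*

1. *Let $0<\eta_0\le1/2$. Suppose $\eta\le\eta_0$ and the training distribution is an $\eta_0$-perturbation of $P^*$. Error $O(\eta_0)$ on $P^*$ is achievable from $O(n/\eta_0^2)$ samples. An SQ algorithm that guarantees error $A\eta_0$, with $A\ge1$, has $A\gtrsim\sqrt{\ln(1/\eta_0)}/k$.*
2. *Let $0<c\le1$ and $0<\delta\le c^{2p}$. Suppose the test perturbation has radius $\delta$ in $W_\infty$ and the train perturbation has radius $c\delta$ in $W_p$. A constant ratio is statistically achievable. The SQ algorithms, run with $\varepsilon=\delta$, have ratio $\Omega(\sqrt{\ln(1/\delta)}/k)$.*

**Proof.** In part 1, the upper bound is Lemma 5 applied to a net. For the lower bound, take $\delta_1=\eta_0$ and $\delta_2=\eta_0^{1+1/p}$, so that $\zeta=\eta_0$ and $\rho=\eta_0^{-1/p}$. The hard instances satisfy the assumption by (5), and error $A\eta_0$ implies (6).

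For part 2, our Euclidean arguments use the test metric only through (2) and the inequality $\mathrm{RL}\ge\mathrm{err}_{P^*}$. Both hold for $W_\infty$ with $\zeta=\delta$. So Theorems 4 and 6 apply with $\delta_2=\delta^{1+1/p}$ and $\rho=c\delta^{-1/p}\ge\delta^{-1/(2p)}$. ∎

In part 1, either corruption alone permits error $O(\eta_0)$ in polynomial time. For label noise, this is the result of Awasthi et al. (2017). For the perturbation, averaging $y\widetilde x$ suffices, by (8) in Appendix B.

## 5. Computationally efficient algorithms that match the lower bound

**Theorem 9.** *Let $q=2$. There are sample-based algorithms that output halfspaces and have the following guarantees.*

1. *Ratio $O\big(\delta_1/\zeta+\sqrt{\ln(e\rho)}\big)$ in time $\mathrm{poly}(n,1/\varepsilon)$.*
2. *If $\delta_1\le\zeta$, then for every integer $k\ge1$, ratio $O(1+\sqrt{\ln\rho}/k)$ in time $e^{\mathrm{poly}(\rho)}n^{O(k)}\mathrm{poly}(1/\varepsilon)$.*

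We give the main reduction here and complete the proof in Appendix B.

For a unit vector $w$ with $w\cdot w^*>0$, define its *offset*
$$\xi(w)=\frac{w^*}{w\cdot w^*}-w\in w^\perp.$$
Its norm is the tangent of the angle between $w$ and $w^*$, so $\|w-w^*\|\le\|\xi(w)\|$.

For $\sigma\in(0,1]$, put $\psi(s)=\exp(-(\sigma^{-2}-1)s^2/2)$. The procedure $\mathsf{Sample}(w,\sigma)$ draws $(\widetilde x,y)\sim\widetilde P$ and accepts it with probability $\psi(w\cdot\widetilde x)$. On acceptance it returns $(y\widetilde x^\perp+g)/\sqrt2$. Here $\perp$ denotes projection onto $w^\perp$, and $g$ is a fresh standard Gaussian in $w^\perp$. Adding $g$ is the standard way to convert Wasserstein error into total variation error.

**Lemma 10 (Localization).** *There is a constant $C_1\ge1$ with the following property. Suppose $B\ge\max(\eta,\delta_1)$, $\|\xi(w)\|\le r$, and*
$$\max\{(\delta_1/B)^p,\ C_1B,\ r\}\le\sigma\le1.$$
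*Then $\mathsf{Sample}(w,\sigma)$ accepts with probability at least $\sigma/2$, and its output law $Q$ satisfies*
$$d_{\mathsf{TV}}\Big(Q,\ N\Big(\frac{\xi(w)}{\sqrt\pi\,\sigma},I\Big)\Big)\le C_1\Big(\frac B\sigma+\frac{r^2}{\sigma^2}\Big).$$

**Proof.** We have $|\psi'(s)|\le\min(1/\sigma,1/|s|)$ and $0\le\psi\le1$. Treating the cases $|\Delta|<|s|/2$ and $|\Delta|\ge|s|/2$ separately gives
$$|\psi(s+\Delta)-\psi(s)|\le|\Delta|\min\Big(\frac1\sigma,\frac2{|s|}\Big)\le\frac{3|\Delta|}{\sigma+|s|}.$$
Let $p^*>1$ be dual to $p$. Then $\|(\sigma+|s|)^{-1}\|_{p^*}\lesssim\sigma^{-1/p}$. This is immediate for $p=1$, and otherwise follows from $\int_0^\infty(\sigma+s)^{-p^*}ds=(p-1)\sigma^{1-p^*}$. By Hölder's inequality,
$$\mathbb E|\psi(w\cdot\widetilde x)-\psi(w\cdot x)|\lesssim\delta_1\sigma^{-1/p}\le B.$$

Up to the scaling by $\sqrt2$, the unnormalized output law is $\mathbb E[\psi(w\cdot\widetilde x)\,N(y\widetilde x^\perp,I)]$. The $L_1$ distance between $N(a,I)$ and $N(a',I)$ is at most $\|a-a'\|$. So replacing $\widetilde x$ by $x$, and then $y$ by $h_{w^*}(x)$, changes this measure by at most $O(B)+\delta_1+2\eta=O(B)$ in $L_1$.

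The resulting ideal measure has mass $\mathbb E\psi(w\cdot x)=\sigma$. This proves the acceptance bound. It also shows that $Q$ is within $O(B/\sigma)$ of the ideal output law in total variation.

In the ideal experiment, conditional on acceptance, $w\cdot x\sim N(0,\sigma^2)$ and $x^\perp$ is an independent standard Gaussian. Thus $yx^\perp$ has density $2\Phi(\xi\cdot z/\sigma)$ relative to $N(0,I)$, where $\xi=\xi(w)$. Put $a=\sqrt{2/\pi}\,\xi/\sigma$. Both this density and the density $e^{a\cdot z-\|a\|^2/2}$ of $N(a,I)$ are within $O(\|a\|^2)$ of $1+a\cdot z$ in $L_1$. Finally, adding $g$ and dividing by $\sqrt2$ turns $N(a,I)$ into $N(a/\sqrt2,I)$. ∎

If $B\ge\zeta$, then $(\delta_1/B)^p\le\rho^pB$. So localization can continue until the contamination rate $B/\sigma$ is of order at least $\rho^{-p}$. We use two mean estimators. Below, $\gamma_0$ is a sufficiently small absolute constant.

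**Fact 11 (Diakonikolas et al., 2019).** *Let $\gamma\le\gamma_0$ and $d_{\mathsf{TV}}(Q,N(\mu,I_d))\le\gamma$. Given $\gamma$ and samples from $Q$, one can compute $\widehat\mu$ with $\|\widehat\mu-\mu\|\lesssim\gamma\sqrt{\ln(1/\gamma)}$, with probability $1-\beta$, in time $\mathrm{poly}(d,1/\gamma,\log(1/\beta))$.*

**Lemma 12.** *In the setting of Fact 11, suppose also that $\|\mu\|^2\le\gamma$. For every integer $k\ge1$, one can compute in time $e^{\mathrm{poly}(1/\gamma)}(d+1)^{O(k)}$ a list that, with probability at least $0.99$, contains a vector $\widehat\mu$ with*
$$\|\widehat\mu-\mu\|\lesssim\gamma\big(1+\sqrt{\ln(1/\gamma)}/k\big).$$

Lemma 12 is proved in Appendix C. The algorithm appears in Figure 1, where $[v]=v/\|v\|$.

> **LOCALIZE-AND-SELECT**
>
> 1. Let $w_0=[\frac1m\sum_iy_i\widetilde x_i]$, and set $\mathcal L=\{w_0\}$.
> 2. For each guess $B=2^j\max(\zeta,\delta_1,\varepsilon_0)\le c_0$, where $j=0,1,\dots$:
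>    - (a) Set $w=w_0$ and $r=1/K$.
>    - (b) While $r>K'BL$, repeat the following. Put $\sigma=\max(\sigma_0,Kr)$. Apply Fact 11 to $\mathsf{Sample}(w,\sigma)$ with $\gamma=C_1(B/\sigma+r^2/\sigma^2)$. Replace $w$ by $[w+\sqrt\pi\sigma\widehat\mu]$ and halve $r$.
>    - (c) Add $w$ to $\mathcal L$.
>    - (d) For part 2 only, put $\sigma=\max(\sigma_0,K'^2BL^2)$. Apply Lemma 12 to $\mathsf{Sample}(w,\sigma)$ with $\gamma=2C_1B/\sigma$. Add $[w+\sqrt\pi\sigma\widehat\mu]$ to $\mathcal L$ for every listed $\widehat\mu$.
> 3. **Output** the element of $\mathcal L$ selected by Lemma 5 from $m$ samples.

Figure 1: Localization down to the scale permitted by the perturbation.

**Parameter Settings.** For each guess, $\sigma_0=(\delta_1/B)^p$ and $L=\sqrt{\ln(e+\sigma_0/B)}$. We take $\varepsilon_0=c\varepsilon^2$ for a small constant $c$, and $m=\lceil n/\varepsilon_0^2\rceil$. The constant $K$ is chosen large, then $K'$ large, and then $c_0$ small. A guess is abandoned if a call exceeds the time or number of draws that it would need, with high probability, under the conclusions of Lemma 10.

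## 6. Discussion

For Wasserstein distances of finite order, a constant ratio requires $\delta_1=O(\delta_2)$ for two different reasons. When $q\ne2$, the data do not determine a good classifier. When $q=2$ and $\delta_1\le\zeta$, they do, but finding one takes superpolynomial SQ complexity as $\rho$ grows.

The computational lower bound is proved only in the SQ model, and we do not study running time for $q\ne2$. It would be interesting to base Theorem 6 on a standard hardness assumption, and to reduce the factor $e^{\mathrm{poly}(\rho)}$ in Theorem 9.

## Appendix A. Moment Matching: Proof of Lemma 7

Bernstein's inequality states that $|U'(0)|\le(D/T)\max_{[-T,T]}|U|$ for every polynomial $U$ of degree at most $D$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-T,T]$, of total variation norm at most $D/T\le1$, with $\int U\,d\nu=U'(0)$ for all such $U$. Define
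$$h(t)=\int e^{at-a^2/2}\,d\nu(a).$$
By Minkowski's inequality, $\|h\|_1\le D/T$ and $\|h\|_4\le e^{3T^2/2}$.

Let $R$ have degree at most $D$, and put $U(a)=\mathbb ER(t+a)$. Then
$$\mathbb E[hR]=\int U\,d\nu=U'(0)=\mathbb E[R'(t)]=\mathbb E[tR(t)].$$
So $F_0=\beta(t-h)$ is orthogonal to all such $R$, and $\|F_0-\beta t\|_1\le\beta D/T$.

It remains to make $F_0$ bounded without changing these moments. Let $E=F_0\mathbf 1\{|F_0|>1/2\}$. Since $|E|\le2F_0^2$ and $\|F_0\|_4\le2\beta e^{3T^2/2}$,
$$\|E\|_2\le8\beta^2e^{3T^2}\le8\beta e^{-7T^2}.$$
By (1), $|\mathbb E[ER]|\le3^D\|E\|_2\|R\|_1$ whenever $\deg R\le D$. Extend the functional $R\mapsto\mathbb E[ER]$ to $L_1$ by Hahn–Banach. This gives a function $E'$ with the same moments as $E$ up to degree $D$, and with $\|E'\|_\infty\le3^D\|E\|_2$. As $T\ge1$,
$$\|E\|_1+\|E'\|_\infty\le8\cdot4^T\beta e^{-7T^2}\le\beta/T.$$

Set $F=F_0-E+E'$. It has the required orthogonality. After a change on a null set, $|F|\le1/2+\beta/T\le1$. Finally, $\|F-\beta t\|_1\le\beta(D+1)/T\le2\beta D/T$. ∎

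## Appendix B. Linear Classification: Proof of Theorem 9

**The initial vector.** We have $\mathbb E[h_{w^*}(x)x]=\sqrt{2/\pi}\,w^*$. For unit $u$, the integral of $|u\cdot x|$ over an event of probability $\eta$ is $O(\eta\sqrt{\ln(e/\eta)})$, which bounds the effect of label noise on this mean. The perturbation moves the empirical average by at most $\delta_1$ in expectation. The expected sampling error on the clean data is at most $\sqrt{n/m}\le\varepsilon_0$. Hence, with probability at least $0.99$,
$$\|w_0-w^*\|\lesssim\delta_1+\eta\sqrt{\ln(e/\eta)}+\varepsilon_0.\tag{8}$$

Let $B_0=\max(\eta,\zeta,\delta_1,\varepsilon_0)$, and let $B\in[B_0,2B_0)$ have the form $2^j\max(\zeta,\delta_1,\varepsilon_0)$. Since $B\ge\max(\zeta,\delta_1)$, we have $\sigma_0\le1$ and $\sigma_0/B\le\rho^p$. Thus
$$L^2\le\min\{\ln(e+\rho^p),\ \ln(e+1/B)\}.\tag{9}$$

We claim that $\mathcal L$ contains a vector within $O(BL)$ of $w^*$, and within $O(B(1+L/k))$ if step (d) is run. This is trivial if $B>c_0$, so assume $B\le c_0$.

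**One update.** The vector $w+\xi(w)$ is a positive multiple of $w^*$ of length at least one. Consequently, if $\|\widehat\xi-\xi(w)\|\le1/2$, then $w'=[w+\widehat\xi]$ satisfies
$$w'\cdot w^*>0,\qquad\|\xi(w')\|\le2\|\widehat\xi-\xi(w)\|.\tag{10}$$

**The loop.** We show that $\|\xi(w)\|\le r$ throughout step (b). Initially this follows from (8), because $c_0$ is small.

In each round, $Kr\le\sigma\le1$ and $r>K'BL$. So Lemma 10 applies, and $\gamma\le\gamma_0$. By Fact 11, the vector $\widehat\xi=\sqrt\pi\sigma\widehat\mu$ satisfies
$$\begin{aligned}\|\widehat\xi-\xi(w)\|&\lesssim B\sqrt{\ln(\sigma/B)}+\frac{r^2}\sigma\sqrt{\ln(\sigma/r)}\\&\lesssim BL+B\sqrt{\ln(Kr/B)}+r\frac{\sqrt{\ln K}}K\\&\lesssim r\Big(\frac{\sqrt{\ln(KK')}}{K'}+\frac{\sqrt{\ln K}}K\Big).\end{aligned}$$
Our choice of $K$ and $K'$ makes this error at most $r/4$. By (10), the invariant holds for $r/2$. After $O(\log(1/B))$ rounds, the loop ends with $\|\xi(w)\|\le K'BL$.

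**The final step of part 2.** Put $r=K'BL$, so that step (d) uses $\sigma=\max(\sigma_0,r^2/B)$. By (9) and the choice of $c_0$, we have $\sigma\le1$. Also $\sigma\ge\max(r,K'^2B)$ and $r^2/\sigma^2\le B/\sigma$. Lemma 10 therefore gives contamination at most $\gamma=2C_1B/\sigma\le\gamma_0$, around a mean $\mu$ with $\|\mu\|^2\le\gamma$.

Moreover, $1/\gamma\lesssim e^{L^2}$. So Lemma 12 yields a listed $\widehat\mu$ with
$$\|\sqrt\pi\sigma\widehat\mu-\xi(w)\|\lesssim\sigma\gamma(1+L/k)\lesssim B(1+L/k).$$
This is at most $1/2$ by (9) and the choice of $c_0$. Now (10) proves the claim.

**The ratio.** By Lemma 5 and (3), the output satisfies
$$\mathrm{RL}(h_{\widehat w})\lesssim\mathrm{OPT}+\delta_1+\varepsilon_0+\min_{w\in\mathcal L}\|w-w^*\|.$$
Also $\delta_1\le2(\delta_1/\zeta)\,\mathrm{OPT}$. Put $B'=\max(\eta,\zeta)\le2\,\mathrm{OPT}$. We bound the last term in three cases.

- If $B_0=B'$, the claim and (9) bound it by $O(\sqrt{\ln(e\rho)})\,\mathrm{OPT}$ in part 1, and by $O(1+\sqrt{\ln\rho}/k)\,\mathrm{OPT}$ in part 2.
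- If $B_0=\varepsilon_0$, they bound it by $O(\sqrt{\varepsilon_0})$. The total additive error is then at most $\varepsilon$, by the choice of $c$.
- Otherwise $B_0=\delta_1>B'$, which can occur only in part 1. Then $1/B'\le\delta_1^p/B'^{\,p+1}\le\rho^p$. So (8) bounds the last term by $O(\delta_1+\sqrt{\ln(e\rho)}\,\mathrm{OPT}+\varepsilon_0)$.

These give the stated ratios.

**Time and confidence.** There are $O(\log(1/\varepsilon_0))$ guesses, and that many rounds per guess. In every call, $1/\sigma$ and $1/\gamma$ are $O(1/\varepsilon_0)$. In step (d), $1/\gamma\lesssim\rho^p$ for every guess, since every guess satisfies (9). The running times follow.

For the correct guess, we make the total failure probability of Fact 11 and of collecting enough accepted samples at most $0.01$. Together with (8), Lemma 12 and Lemma 5, the failure probability is at most $0.04$. ∎

## Appendix C. Mean Estimation: Proof of Lemma 12

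Let $\ell=\sqrt{\ln(1/\gamma)}$. Replace $k$ by the largest odd integer at most $\min(k,\ell)$. It then suffices to achieve error $O(\gamma\ell/k)$. We find a subspace of dimension $\mathrm{poly}(1/\gamma)$ that contains $\mu$ up to this error.

**A test polynomial.** Let $T=C_2\ell$ for a large constant $C_2$, and put $\lambda=k/T\le1/C_2$. Let $R$ be the odd polynomial of degree $k$ that equals $\sin(k\arcsin(t/T))$ on $[-T,T]$. Up to sign and scaling, it is a Chebyshev polynomial. For $2j+1\le k$, its coefficient of $t^{2j+1}$ is
$$(-1)^j\,\frac{k\prod_{i=1}^j\big(k^2-(2i-1)^2\big)}{(2j+1)!\;T^{2j+1}},$$
which is at most $\lambda^{2j+1}/(2j+1)!$ in absolute value. Hence $|R(t)|\le e^{|t|}$ and $|R(t)-\lambda t|\le\lambda^3e^{|t|}$ for all real $t$.

Set $S=(1+R)^2$. Then $S\ge0$ everywhere, $S\le4$ on $[-T,T]$, and $\|S\|_4=O(1)$. Since $R^2$ is even, $\mathbb E[tS]=2\,\mathbb E[tR]\ge\lambda$ when $C_2$ is large. For $0\le a\le1$, the Cauchy–Schwarz inequality therefore gives
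$$\mathbb ES(t+a)=\mathbb E\big[S(t)e^{at-a^2/2}\big]\ge\mathbb ES+\lambda a-O(a^2).\tag{11}$$

**The sample.** Draw $Z_1,\dots,Z_m\sim Q$, and couple them maximally with independent $G_1,\dots,G_m\sim N(\mu,I)$. Let $\mathcal I=\{i:Z_i=G_i\}$, and write $\operatorname{avg}$ for the average over all $i$. For $m=(d+1)^{O(k)}\mathrm{poly}(1/\gamma)$, the following hold together with probability at least $0.99$.

- (i) $|\mathcal I|\ge(1-2\gamma)m$.
- (ii) Every polynomial $U$ of degree at most $4k$ satisfies $|\operatorname{avg}U(G_i)-\mathbb EU(G_1)|\le\gamma\|U\|_2$.
- (iii) For every unit $u$, at most a $2\gamma^2$ fraction of the indices have $|u\cdot G_i|>T$.

Item (i) is a Chernoff bound. Item (iii) follows from the Gaussian tail bound and VC uniform convergence. For (ii), note that $|\mathbb EU(G_1)|\le e^{\|\mu\|^2/2}\|U\|_2$ for every polynomial $U$. By (1), each orthonormal Hermite polynomial $H_\alpha$ of degree at most $4k$ thus has $\mathbb EH_\alpha(G_1)^2\le2\cdot3^{4k}$. There are at most $(d+1)^{4k}$ of them. Markov's inequality for the sum of their squared sampling errors gives (ii).

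In particular,
$$\operatorname{avg}U(G_i)^2\le2\|U\|_4^2\qquad\text{whenever }\deg U\le2k.\tag{12}$$

**The algorithm.** By convex quadratic programming, find weights $a_i\in[0,1]$ with $\operatorname{avg}a_i\ge1-2\gamma$ and
$$\sum_{|\alpha|\le2k}\big(\operatorname{avg}a_iH_\alpha(Z_i)\big)^2\le4\cdot9^k.\tag{13}$$
The indicator of $\mathcal I$ satisfies (13) with half the right side. Indeed, for these weights and any $U$ of degree at most $2k$ with $\|U\|_2=1$, inequalities (12) and (1) give
$$\big(\operatorname{avg}a_iU(Z_i)\big)^2\le\operatorname{avg}U(G_i)^2\le2\cdot9^k.$$

For unit $u$, the univariate orthonormal Hermite polynomials satisfy
$$H_j(u\cdot z)=\sum_{|\alpha|=j}\sqrt{j!/\alpha!}\;u^\alpha H_\alpha(z).$$
So there are symmetric tensors $M_1,\dots,M_{2k}$ with
$$\langle M_j,u^{\otimes j}\rangle=\operatorname{avg}a_iH_j(u\cdot Z_i),\qquad\sum_j\|M_j\|_F^2\le4\cdot9^k.$$
Flatten each $M_j$ into a $d\times d^{j-1}$ matrix. Let $V$ be the span of all left singular vectors with singular value above $\gamma^2$. Then $\dim V\le4\cdot9^k/\gamma^4\le\mathrm{poly}(1/\gamma)$, since $k\le\ell$. Output a $\gamma$-net of the unit ball of $V$. The time bound follows.

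**Correctness.** If $\mu\in V$, we are done. Otherwise let $u$ be the unit vector along the projection of $\mu$ onto $V^\perp$. Then $|\langle M_j,u^{\otimes j}\rangle|\le\gamma^2$ for $1\le j\le2k$. Expanding $S$ in Hermite polynomials gives
$$\operatorname{avg}a_iS(u\cdot Z_i)\le\mathbb ES+\sqrt{2k}\,\|S\|_2\,\gamma^2\le\mathbb ES+O(\gamma).\tag{14}$$

For a lower bound, put $c_i=1-a_i\mathbf 1\{i\in\mathcal I\}$. Then $c_i\in[0,1]$ and $\operatorname{avg}c_i\le4\gamma$. Split the indices according to whether $|u\cdot G_i|\le T$. By (iii), (12) and the Cauchy–Schwarz inequality,
$$\operatorname{avg}c_iS(u\cdot G_i)\le16\gamma+\sqrt{2\gamma^2\cdot2\|S\|_4^2}=O(\gamma).$$
Since $S\ge0$, discarding the indices outside $\mathcal I$ can only decrease the weighted average. Using (ii), (11) and $(u\cdot\mu)^2\le\gamma$, we obtain
$$\begin{aligned}\operatorname{avg}a_iS(u\cdot Z_i)&\ge\operatorname{avg}S(u\cdot G_i)-\operatorname{avg}c_iS(u\cdot G_i)\\&\ge\mathbb ES+\lambda\,(u\cdot\mu)-O(\gamma).\end{aligned}$$
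Comparing with (14) gives $\mathrm{dist}(\mu,V)=u\cdot\mu\lesssim\gamma/\lambda\lesssim\gamma\ell/k$. The net therefore contains a vector with the required accuracy. ∎
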